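# A randomized subspace SQP method with a nearly optimal number of constraint gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many individual constraint gradients are needed to find an $\epsilon$-KKT point of a nonconvex problem with $m$ equality constraints, when the vector of constraint values may be used to select them. We assume a bounded Lipschitz objective gradient, a Lipschitz Jacobian of uniformly full rank, and a bounded initial gap of an exact penalty function. The answer is determined by $r\in[1,m]$, the normalized Lipschitz constant of the Jacobian in the nuclear norm. We give a randomized SQP method that succeeds with high probability using $m+\tilde O(r\epsilon^{-2})$ constraint gradients and $\tilde O(r\epsilon^{-2})$ evaluations of the constraint vector. In sufficiently high dimension, every randomized method needs $\Omega(m+r\epsilon^{-2})$ constraint gradients. Every deterministic method needs $\Omega(m\epsilon^{-2})$, even when $r=1$, and so cannot improve on evaluating the whole Jacobian at each step by more than a constant factor.

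**Keywords** Equality constrained optimization · SQP method · Subspace techniques · Evaluation complexity · Nuclear norm

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60 · 68W20

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f$ and $c=(c_1,\dots,c_m)^T$ are continuously differentiable and $m$ is large. Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$, and let a subscript $k$ denote evaluation at $x_k$. An SQP iteration solves

$$\min_d\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad A_k^Td+c_k=0, \tag{2}$$

and therefore calls for $m$ constraint gradients.

Lee, Jung, Yuan and Yun [13], building on Yuan [19], proposed a subspace SQP method for large problems. It evaluates the whole vector $c_k$, sorts the violations, and admits only a few of the corresponding gradients to the subproblem. Their aim is a cheaper subproblem, and they give no evaluation bound. Their use of all values and few gradients suggests a question. *By how much can the constraint values reduce the total number of constraint gradients needed to solve (1)?*

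We count evaluations of the vector $c$ and of single gradients $\nabla c_j$ separately. The former return $m$ numbers and the latter $n\ge m$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ is the sum of the singular values. A point $x$ is an *$\epsilon$-KKT point* if

$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|g(x)+A(x)\lambda\|\le\epsilon\ \text{ for some }\lambda.$$

Suppose that $g$ is bounded, $A$ has uniformly full column rank, both are Lipschitz, and an exact penalty function has a bounded initial gap. Normalize these constants as in Sect. 4, and let $r\in[1,m]$ satisfy

$$\|A(x)-A(y)\|_*\le r\|x-y\|. \tag{3}$$

We prove that the worst-case number of constraint gradients is

$$\tilde\Theta(m+r\epsilon^{-2})\ \text{ for randomized methods},\qquad \Theta(m\epsilon^{-2})\ \text{ for deterministic methods}.$$

A tilde hides logarithms of $m$, $1/\epsilon$ and the inverse failure probability. The upper bounds do not depend on $n$. The lower bounds are for small $\epsilon$ and allow any prescribed number of evaluations of $f$, $g$ and $c$, provided that $n$ is large enough.

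Condition (3) always holds with $r=m$, but $r$ can be much smaller. It is at most the largest rank of a difference $A(x)-A(y)$. It can also be small when these differences have full rank. For $c_j(x)=a_j^Tx+x_j^3$ we have $\|A(x)-A(y)\|_*\le3\|x+y\|\|x-y\|$, whatever $m$ is. For bounded $r$, our method needs one full Jacobian and then, on average, only polylogarithmically many gradients per iteration.

The $O(\epsilon^{-2})$ iteration bounds for penalty and SQP methods [4, 6] use a whole Jacobian per iteration, which gives $O(m\epsilon^{-2})$ gradients. Recent stochastic SQP methods for convex problems also use every constraint gradient at each iteration [15]. Griewank and Walther [11] update an approximate Jacobian by forward and adjoint products, whereas we have access only to single columns of $A$. An oracle with products on one side and single rows on the other was studied for matrix games by Kornowski and Shamir [12].

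The closest complexity results concern sums of $m$ functions, where one call returns the value and gradient of one summand. There the optimal count is $\Theta(m+\sqrt m\,\epsilon^{-2})$ under mean-squared or individual smoothness [10, 14]. The analogue of mean-squared smoothness for (1) is a Jacobian that is Lipschitz in the Frobenius norm. It gives $r\le\sqrt m$, so we obtain the same rate, up to logarithms, for general equality constraints. Our bound falls below that rate when $r$ is substantially smaller than $\sqrt m$. We know of no earlier bound in terms of (3).

Section 2 shows how to approximate a matrix from a few columns selected by probes. Section 3 describes the SQP method, and Sect. 4 bounds its complexity. The lower bounds are proved in Sect. 5, and Sect. 6 concludes.

## 2 Subspace approximation of a matrix

Let $D\in\mathbb R^{n\times m}$ be unknown. We may request a column $De_j$. For any $u\in\mathbb R^n$ we may also request a vector $\partial(u)\in\mathbb R^m$ with

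$$\|\partial(u)-D^Tu\|\le h\|u\|. \tag{4}$$

Adaptive sampling [7], also called randomly pivoted QR, selects columns in proportion to their squared residual norms. It is equivalent to randomly pivoted Cholesky on the Gram matrix [5], for which Epperly [9] proved spectral norm bounds. We do not know the column norms, so the following variant replaces them by a single inexact product.

**Algorithm 1** *(Subspace selection by probing)*

*Step 1* Given an integer $q\ge1$, set $\mathcal T_0=\{0\}$. Let $\Pi_i$ denote the orthogonal projector onto $\mathcal T_i$.

*Step 2* For $i=0,\dots,q-1$, draw $\omega\sim N(0,I_n)$ and compute $w=\partial((I-\Pi_i)\omega)$. Draw an index $j$ with probability $w_j^2/\|w\|^2$, taking $j=1$ if $w=0$. Set $\mathcal T_{i+1}=\mathcal T_i+\operatorname{span}\{De_j\}$.

*Step 3* Take an orthonormal basis $\{u_l\}$ of $\mathcal T_q$ and return $\tilde D=\sum_lu_l\,\partial(u_l)^T$.

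The algorithm uses $q$ columns and at most $2q$ products. Its analysis rests on a consequence of Lieb's theorem, which we use as in [16].

**Lemma 1** (Tropp [17, Corollary 3.3]) *If $Y$ is a fixed symmetric matrix and $X$ is a bounded random symmetric matrix, then $\mathbb E\operatorname{tr}\exp(Y+X)\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X)$.*

**Theorem 1** *Let $\|D\|_*\le\nu$, $\eta>0$ and $\ell\ge1$. If $h\le\eta/(8\sqrt n)$ and $q\ge80\ell\nu/\eta$, then $\|\tilde D-D\|\le\eta$ with probability at least $1-me^{-\ell}$.*

*Proof* We may assume $D\ne0$. Put $E_i=(I-\Pi_i)D$, $a_i=\|E_i\|$ and $\zeta=\eta/8$. The numbers $a_i$ are nonincreasing, and

$$\|E_i\|_F^2\le\|E_i\|_*\|E_i\|\le\nu a_i. \tag{5}$$

Let $\mathbb E_i$ denote expectation conditional on the rounds before round $i$.

First we bound the probability $P_j$ of selecting $j$ in round $i$. By (4), $w=E_i^T\omega+\varepsilon$, where the numbers $\zeta_j^2=\mathbb E_i\varepsilon_j^2$ sum to at most $h^2n\le\zeta^2$. Hence $\mathbb E_i\|w\|^2\le(\|E_i\|_F+\zeta)^2$. With $\beta_j=\|E_ie_j\|$ we also have $\sqrt{2/\pi}\,\beta_j\le\mathbb E_i|w_j|+\zeta_j$. The Cauchy–Schwarz inequality gives

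$$P_j\,(\|E_i\|_F+\zeta)^2\ge P_j\,\mathbb E_i\|w\|^2\ge(\mathbb E_i|w_j|)^2\ge\beta_j^2/\pi-\zeta_j^2.$$

The matrix $X_i=\Pi_{i+1}-\Pi_i$ is the orthogonal projector onto the span of the selected residual column $E_ie_j$. So for every unit vector $z$,

$$z^T(\mathbb E_iX_i)z=\sum_{j:\,\beta_j>0}P_j\frac{(z^TE_ie_j)^2}{\beta_j^2}\ge\frac{\|E_i^Tz\|^2/\pi-\zeta^2}{(\|E_i\|_F+\zeta)^2}. \tag{6}$$

Next, regard the $X_i$ as operators on the range of $D$, whose dimension is at most $m$. With $\theta=1-e^{-1}$ we have $e^{-X_i}=I-\theta X_i$, and thus $\log\mathbb E_ie^{-X_i}\preceq-\theta\,\mathbb E_iX_i$. By Lemma 1 and the monotonicity of the trace exponential,

$$S_k=\operatorname{tr}\exp\Big(\theta\sum_{i<k}\mathbb E_iX_i-\Pi_k\Big)$$

is a nonnegative supermartingale with $S_0\le m$. By Ville's maximal inequality, with probability at least $1-me^{-\ell}$ we have

$$\theta\sum_{i<k}\mathbb E_iX_i\preceq\Pi_k+\ell I\qquad\text{for all }k\le q. \tag{7}$$

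Assume (7), and suppose that $a_q>\eta/2=4\zeta$. For $1\le k\le q$, let $z$ be a leading left singular vector of $E_k$. It lies in the range of $D$ and satisfies $\Pi_kz=0$. Thus $\|E_i^Tz\|=\|D^Tz\|=a_k$ for all $i\le k$. The numerator in (6) is at least $(1/\pi-1/16)a_k^2\ge a_k^2/4$. By (5), the denominator is at most $\frac{25}{16}\nu a_i$. Since $4\theta/25>1/10$, inequality (7) yields

$$a_k^2\sum_{i<k}a_i^{-1}\le10\ell\nu. \tag{8}$$

Put $R=40\ell\nu$. We claim that $a_k\le R/(k+1)$ for $0\le k\le q$. This holds for $k=0$. If it holds for all $i<k$, then

$$\sum_{i<k}a_i^{-1}\ge\frac{k(k+1)}{2R}\ge\frac{(k+1)^2}{4R},$$

and (8) gives the claim for $k$. In particular $a_q<\eta/2$, a contradiction.

Therefore $\|D-\Pi_qD\|\le\eta/2$. Finally, (4) gives $\|\tilde D-\Pi_qD\|_F\le h\sqrt n\le\eta/8$. □

## 3 A randomized subspace SQP method

We keep all $m$ constraints in the subproblem and economize on their gradients. There is a reason not to drop constraints. If only $\bar m$ are retained, the direction in [13] satisfies $B_kd_k=-g_k-A_k\lambda$ with at most $\bar m$ nonzero entries in $\lambda$; see Eq. (20) there. Consider a KKT point with independent constraint gradients and more than $\bar m$ nonzero multipliers. Near it, the right-hand side is bounded away from zero. The conclusion $B_kd_k\to0$ in the proof of [13, Theorem 4] therefore cannot hold at such a limit point, and we do not use that theorem.

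We apply Algorithm 1 to differences $D=A(y)-A(x)$ between two iterates. A column of $D$ costs two constraint gradients. Products are obtained from values alone. We set $\partial(0)=0$ and

$$\partial(u)=\frac{\|u\|}{h}\big[c(y+h\hat u)-c(y)-c(x+h\hat u)+c(x)\big],\qquad\hat u=\frac{u}{\|u\|}. \tag{9}$$

Thus we apply the same small displacement at both points, and favor the constraints whose violations respond most differently.

Summing approximations of consecutive differences would accumulate too much error. We therefore organize the differences by the binary expansion of the iteration number, a device familiar from continual counting [8] and tree-based gradient estimation [2].

**Algorithm 2** *(Randomized subspace SQP algorithm)*

*Step 1* Given $x_0$, $\epsilon\in(0,1]$, $\delta\in(0,1)$, $r\in[1,m]$ and $\Delta>0$, set $k=0$ and

$$\rho=\frac{\epsilon}{13},\quad K=\Big\lceil\frac{\Delta}{\rho^2}\Big\rceil,\quad L=\Big\lfloor\log_2\frac{2m}{r}\Big\rfloor,\quad\ell=1+\ln\frac{mK}{\delta},\quad h=\frac{\rho}{8L\sqrt n}.$$

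*Step 2* If $2^L$ divides $k$, evaluate $\tilde A_k=A_k$. Otherwise let $2^s$ be the largest power of two dividing $k$, and put $k'=k-2^s$. Run Algorithm 1 on $D=A_k-A_{k'}$ with (9) and $q=\lceil80\ell Lr2^s\rceil$. Set $\tilde A_k=\tilde A_{k'}+\tilde D$.

*Step 3* If $\tilde A_k$ is rank deficient, stop with failure. Otherwise compute the solution $d_k$ of

$$\min_d\ g_k^Td+4\|d\|^2\quad\text{subject to}\quad\tilde A_k^Td+c_k=0. \tag{10}$$

*Step 4* If $\|d_k\|\le\rho$, return $x_k+d_k$. Otherwise set $x_{k+1}=x_k+\rho d_k/\|d_k\|$.

*Step 5* If $k=K$, stop with failure. Otherwise increase $k$ by one and go to Step 2.

## 4 Complexity analysis

The following conditions are required for all $x,y\in\mathbb R^n$. The constants equal to one are normalizations, reached by rescaling $x$, $f$ and $c$.

**Assumption 1** $\|g(x)\|\le1$, and the $m$th singular value of $A(x)$ is at least $1$.

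**Assumption 2** $\|g(x)-g(y)\|\le\|x-y\|$, $\|A(x)-A(y)\|\le\|x-y\|$, and (3) holds.

**Assumption 3** The penalty function $\phi=f+4\|c\|$ satisfies $\phi(x_0)-\inf\phi\le\Delta$.

We denote this class of problems by $\mathcal P(m,r,\Delta)$. No upper bound on $\|A\|$ is assumed. Assumption 2 gives

$$\|c(x+d)-c(x)-A(x)^Td\|\le\tfrac12\|d\|^2, \tag{11}$$

so (9) satisfies (4).

We first show that a Jacobian error of size $\rho$ does no harm.

**Lemma 2** *Suppose Assumptions 1 and 2 hold and $\|\tilde A_k-A_k\|\le\rho$. Then $\tilde A_k$ has full rank. If $\|d_k\|>\rho$, then $\phi(x_{k+1})\le\phi(x_k)-\frac32\rho^2$. Otherwise $\bar x=x_k+d_k$ is an $\epsilon$-KKT point with $\|c(\bar x)\|\le\epsilon^2$.*

*Proof* We drop the index $k$. The singular values of $\tilde A$ are at least $1/2$. The solution of (10) is the orthogonal sum $d=u+v$, where

$$\lambda=-(\tilde A^T\tilde A)^{-1}\tilde A^Tg,\qquad u=-\tfrac18(g+\tilde A\lambda),\qquad v=-\tilde A(\tilde A^T\tilde A)^{-1}c.$$

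We have $\|\lambda\|\le2$, $\|u\|\le1/8$, $\|v\|\le2\|c\|$ and $g^Tu=-8\|u\|^2$. Hence

$$g^Td-4\|c\|\le-(8\|u\|^2+\|v\|).$$

Let $\|d\|>\rho$. If $\|v\|\le1/8$, then $8\|u\|^2+\|v\|\ge8\|d\|^2\ge8\rho\|d\|$. If $\|v\|>1/8$, then $\|v\|\ge\|d\|/\sqrt2\ge8\rho\|d\|$. In either case $g^Td-4\|c\|\le-8\rho\|d\|$. With $\alpha=\rho/\|d\|<1$, Assumption 2 and (11) give

$$f(x+\alpha d)\le f(x)+\alpha g^Td+\tfrac12\rho^2,\qquad\|c(x+\alpha d)\|\le(1-\alpha)\|c\|+\tfrac32\rho^2.$$

Thus $\phi$ decreases by at least $(8-\frac12-6)\rho^2=\frac32\rho^2$.

Now let $\|d\|\le\rho$. Then (11) gives $\|c(\bar x)\|\le\frac32\rho^2\le\epsilon^2$, and

$$\|g(\bar x)+A(\bar x)\lambda\|\le8\|u\|+\|g(\bar x)-g\|+\|A(\bar x)-\tilde A\|\|\lambda\|\le8\rho+\rho+4\rho=\epsilon.\qquad\square$$

**Theorem 2** *Under Assumptions 1–3, Algorithm 2 returns an $\epsilon$-KKT point with probability at least $1-\delta$. Every run uses at most*

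$$m+163\,\ell L^2rK$$

*constraint gradients, $326\,\ell L^2rK$ evaluations of $c$, and $K+1$ evaluations of $g$, where $K=\lceil169\Delta\epsilon^{-2}\rceil$. If Step 2 always sets $\tilde A_k=A_k$ instead, the method is deterministic and succeeds with at most $m(K+1)$ constraint gradients.*

*Proof* Consecutive iterates are at distance $\rho$. So the matrix $D$ in Step 2 satisfies $\|D\|_*\le r\rho2^s$, and it is fixed once we condition on the earlier iterations. Theorem 1 applies with $\eta=\rho/L$. There are at most $K$ calls to Algorithm 1. With probability at least $1-Kme^{-\ell}\ge1-\delta$, all of them have error at most $\rho/L$.

Passing from $k$ to $k'$ deletes the lowest nonzero binary digit of $k$. After at most $L$ such deletions we reach a multiple of $2^L$, where the Jacobian is exact. Hence $\|\tilde A_k-A_k\|\le\rho$ for every $k$. By Lemma 2 and Assumption 3, at most $K$ iterations can have $\|d_k\|>\rho$. So some iteration $k\le K$ returns an $\epsilon$-KKT point. The same argument applies to exact Jacobians.

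Since $2^L>m/r$, the full Jacobians cost at most $m+rK$ gradients. For each $s\in\{0,\dots,L-1\}$ there are at most $K/2^s$ calls, each with $q\le81\ell Lr2^s$. The sum of $q$ over all calls is therefore at most $81\ell L^2rK$. A call costs $2q$ gradients and at most $4q$ new evaluations of $c$. Adding the $K+1$ evaluations at the iterates gives the stated counts. □

The value of $r$ need not be known. One can run Algorithm 2 with the guesses $1,2,4,\dots$, capped at $m$, and test each output with one exact Jacobian. The counts in Theorem 2 hold for a wrong guess as well. With probability at least $1-\delta$, the search ends by the first guess that is at least $r$. For fixed $\Delta$ it then uses $\tilde O(m+r\epsilon^{-2})$ constraint gradients.

## 5 Lower bounds

An algorithm may now evaluate $f$, $g$, $c$ and single gradients $\nabla c_j$ at arbitrary points, chosen with unlimited memory and computation. It has a budget of $M$ evaluations in all, and a separate budget of constraint gradients. We regard its output as one further query.

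We use the chain, radial compression and random rotation techniques of Carmon et al. [3], and the resisting oracle for component functions of Woodworth and Srebro [18]. Peng et al. [14] also spread a hidden direction over all components and combine a radial map with a flat gate. Our constructions must in addition withstand the disclosure of all $m$ values at every query, and must respect (3).

Let $b=m^{-1/2}(1,\dots,1)^T$. Take a smooth real function $F$ and a smooth map $W$ with values in $b^\perp\subset\mathbb R^m$ and $W(0)=0$. Put $H=Fb+W$ and consider

$$\min_{z,\tau}\ b^T\tau\quad\text{subject to}\quad H(z)-\tau=0,\qquad x_0=(0,F(0)b). \tag{12}$$

As with $A$, the columns of $\nabla H$ and $\nabla W$ are the gradients of the components.

**Lemma 3** *Problem (12) satisfies Assumption 1, and $\phi(x_0)-\inf\phi\le F(0)-\inf F$. If $\|\nabla W\|\le1$ everywhere and $\epsilon\le1/2$, then every $\epsilon$-KKT point satisfies $\|\nabla F(z)\|\le4\epsilon$.*

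*Proof* The gradient $g=(0,b)$ is a constant unit vector, and $A^TA=\nabla H^T\nabla H+I$. Also $\phi\ge b^T\tau+|b^Tc|\ge F(z)$, with equality at $x_0$. At an $\epsilon$-KKT point we have $\|\lambda-b\|\le\epsilon$ and $\|\nabla H\lambda\|\le\epsilon$. Since $\nabla W\,b=0$,

$$\nabla H\lambda=(b^T\lambda)\nabla F+\nabla W(\lambda-b).$$

The claim follows from $b^T\lambda\ge1/2$. □

Both lower bounds use the same $F$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $z=(z_1,\dots,z_T)\in(\mathbb R^N)^T$ and unit vectors $v_1,\dots,v_T\in\mathbb R^N$, define

$$\xi_t=\frac{z_t}{\sqrt{1+\|z_t\|^2}},\qquad y_t=v_t^T\xi_t,\qquad y_0=1,$$

$$F(z)=\frac1{10}\|z\|^2-\sum_{t=1}^T\Psi(y_{t-1})(2+y_t). \tag{13}$$

Then $F(0)-\inf F\le3T$. The map $z_t\mapsto\xi_t$ and its first two derivatives are bounded by absolute constants.

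We shall repeatedly use the following fact. Suppose that the $t$th of $T$ functions depends only on the blocks $z_{t-1},z_t$, and that all have gradients and Hessians of norm $O(1)$. Then their sum has a gradient of norm $O(\sqrt T)$ and a Hessian of norm $O(1)$, because each block occurs in at most two terms. In particular, $\|\nabla^2F\|=O(1)$.

**Lemma 4** *If $y_T\le1/2$, then $\|\nabla F(z)\|>1/100$.*

*Proof* Let $t\ge1$ be the first index with $y_t\le1/2$, so that $\Psi(y_{t-1})=1$. Put $R=\sqrt{1+\|z_t\|^2}$. The gradient with respect to $z_t$ is

$$G=\frac{z_t}{5}-\frac{\chi}{R}(v_t-y_t\xi_t),$$

where $\chi=1+\Psi'(y_t)(2+y_{t+1})\ge1$ if $t<T$, and $\chi=1$ if $t=T$. Direct calculation gives

$$G^T(z_t-v_t)=\frac{\|z_t\|^2-v_t^Tz_t}{5}+\frac{\chi}{R}\Big(1-y_t^2-\frac{y_t}{R}\Big).$$

The last bracket is at least $1/4$ for $0\le y_t\le1/2$. For $y_t<0$ it is at least $1-\|\xi_t\|^2=R^{-2}$.

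If $\|z_t\|\ge2$, it follows that

$$\|G\|\ge\frac{\|z_t\|(\|z_t\|-1)}{5(\|z_t\|+1)}\ge\frac2{15}.$$

If $\|z_t\|\le2$, then $R^2\le5$, and $3\|G\|\ge\frac1{5\sqrt5}-\frac1{20}>\frac3{100}$. □

It remains to fix the scale. In both cases below there is an absolute constant $C\ge3$ such that $\|\nabla W\|\le C\sqrt T$ and $\nabla H$ is $C$-Lipschitz. The Lipschitz bound is in the spectral norm in Case I and in the nuclear norm in Case II. Given $\mu\in(0,1]$, set

$$\gamma=500\epsilon,\qquad\beta=\frac{C\gamma}{\mu},\qquad T=\Big\lfloor\frac{\mu}{(C\gamma)^2}\Big\rfloor. \tag{14}$$

If $T\ge1$, use $\gamma\beta H(z/\beta)$ in place of $H(z)$ in (12). Its Jacobian is $\mu$-Lipschitz in the same norm. The initial gap is at most $C\gamma\beta T\le1$, and the scaled $\nabla W$ has norm at most $C\gamma\sqrt T\le1$.

By Lemma 3, an $\epsilon$-KKT point satisfies $\|\nabla F(z/\beta)\|\le4\epsilon/\gamma<1/100$. By Lemma 4, *a successful algorithm must find a point with $y_T>1/2$*. The scaling is known to the algorithm, so we argue in the unscaled variables.

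Given a stage length $\kappa$, we say that a query belongs to *stage $s$* if the number of constraint gradients evaluated before it lies in $[(s-1)\kappa,s\kappa)$. If fewer than $\kappa T$ gradients are used, then all queries, including the output, belong to stages $s\le T$.

### 5.1 Case I: Randomized methods

Let $U_1,\dots,U_T\in\mathbb R^{N\times m}$ be independent and uniformly distributed among matrices with orthonormal columns. Put $v_t=U_tb$. We first show that products with $U_t^T$ do not help to locate $v_t$.

**Lemma 5** *Consider a process that makes at most $M+1$ queries $(\xi_1,\dots,\xi_T)$ with $\|\xi_t\|\le1$. After each query it receives all products $U_t^T\xi_t$ and may ask for some columns to be disclosed. Its choices depend only on an independent random seed and on what it has received. Let $N\ge m+M+640m^2T(M+1)$. Then, with probability at least $9/10$, we have $|v_t^T\xi_t|<1/4$ for every $t$ and every query made while fewer than $m/64$ columns of $U_t$ are disclosed.*

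*Proof* Fix a column $u$ of $U_t$, and condition on the seed and on all other columns of all the matrices. Then $u$ is uniform on the unit sphere of a subspace $V$ of dimension $N-m+1$. Project onto $V$ the vectors $\xi_t$ queried before $u$ is disclosed. Orthonormalize them in order, obtaining at most $M+1$ vectors $o_1,o_2,\dots$.

Each $o_l$ is determined by $u^To_1,\dots,u^To_{l-1}$. By induction on $l$, conditional on these numbers, the component of $u$ orthogonal to $o_1,\dots,o_{l-1}$ is rotationally invariant in the remaining part of $V$. Hence

$$\mathbb E\sum_l(u^To_l)^2\le\frac{M+1}{N-m-M}\le\frac1{640m^2T}.$$

Apply Markov's inequality and take a union bound over the $mT$ columns. With probability at least $9/10$, every column $u$ of every $U_t$ satisfies $|u^T\xi_t|\le1/(8\sqrt m)$ at all queries made before its disclosure.

In $v_t^T\xi_t=m^{-1/2}\sum_j(U_te_j)^T\xi_t$, the undisclosed columns then contribute at most $1/8$ in absolute value. If $k<m/64$ columns are disclosed, they contribute at most $\sqrt{k/m}<1/8$, by orthonormality. □

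**Theorem 3** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For $m\ge2$, $r\in[1,m]$, $0<\epsilon\le\epsilon_0$ and $M\ge1$, there is a dimension $n=O(m^2M\epsilon^{-4})$ in which every randomized algorithm with at most $M$ evaluations, fewer than $c_0(m+r\epsilon^{-2})$ of them constraint gradients, fails on some problem in $\mathcal P(m,r,1)$. On that problem it returns an $\epsilon$-KKT point with probability at most $1/10$.*

*Proof* Let $\mu=r/m$ and $\kappa=\lceil m/64\rceil$. Define

$$H(z)=\frac1{10}\|z\|^2b-\sum_{t=1}^T\Psi(y_{t-1})\,(2b+U_t^T\xi_t). \tag{15}$$

Then $b^TH$ is the function (13), and $W=(I-bb^T)H$ vanishes at the origin. For a unit vector $w\in\mathbb R^m$, apply the fact stated before Lemma 4 to $w^TH$ and $w^TW$. It shows that $\nabla H$ is $C$-Lipschitz in the spectral norm and that $\|\nabla W\|\le C\sqrt T$.

Suppose first that $T\ge1$ in (14), and take the smallest $N$ allowed in Lemma 5. The scaled Jacobian is Lipschitz in the nuclear norm with constant $m\mu=r$. So the problem belongs to $\mathcal P(m,r,1)$.

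Consider an algorithm that uses fewer than $\kappa T$ gradients. Run it against a simulated oracle, which answers queries of stage $s$ using the function $H^{(s)}$ obtained by ending the sum in (15) at $t=s$. When the gradient of constraint $j$ is requested in stage $s$, disclose $U_se_j$. When stage $s$ ends, disclose all of $U_s$.

The simulated answers can be computed from the disclosed columns and the products $U_t^T\xi_t$. Before a query of stage $s$, at most $\kappa-1<m/64$ columns of $U_s$ are disclosed, and no column of a later matrix is. By Lemma 5, with probability at least $9/10$, every query of each stage $s$ has $y_t<1/4$ for all $t\ge s$.

On this event $H=H^{(s)}$ near every query point of stage $s$. By induction over the queries, the true run coincides with the simulated run. Its output has $y_T<1/4$ and is not an $\epsilon$-KKT point. Averaging over $U_1,\dots,U_T$ gives a fixed problem on which the algorithm fails with probability at least $9/10$. Finally, $\kappa T$ is at least $m/64$, and by (14) it is also at least a constant multiple of $r\epsilon^{-2}$.

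Suppose now that (14) gives $T=0$. Then $r\epsilon^{-2}=O(m)$, and it suffices to show that $\kappa$ gradients are needed. Take a single random matrix $U$ as above, put $v=Ub$, and use (12) without scaling for

$$H(z)=\tfrac12\|z\|^2b-U^Tz.$$

Here $F(z)=\frac12\|z\|^2-v^Tz$, the gap is at most $1/2$, and $\|\nabla W\|\le1$. Moreover $\nabla H(z)-\nabla H(z')=(z-z')b^T$, so the problem belongs to $\mathcal P(m,1,1)$.

Apply Lemma 5 with one block to the normalized query points, disclosing one column for each gradient. With fewer than $\kappa$ gradients, the output satisfies $|v^Tz|\le\|z\|/4$ with probability at least $9/10$. Then $\|\nabla F(z)\|^2=\|z-v\|^2\ge15/16$, and by Lemma 3 the output is not an $\epsilon$-KKT point for $\epsilon\le1/5$. □

The two theorems also settle, up to logarithms, every Schatten norm. The Schatten $p$-norm is the $\ell_p$ norm of the singular values.

**Corollary 1** *Let $1\le p\le\infty$ and $\Delta=1$. In Assumption 2, replace (3) by the condition that $A$ is $1$-Lipschitz in the Schatten $p$-norm. In the sense of Theorems 2 and 3, the randomized complexity is $\tilde\Theta(m+m^{1-1/p}\epsilon^{-2})$ constraint gradients.*

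*Proof* Hölder's inequality gives (3) with $r=m^{1-1/p}$, so Theorem 2 applies. For this $r$, the first problem in the proof of Theorem 3 has spectral Lipschitz constant $\mu=m^{-1/p}$. Its Schatten constant is therefore at most $1$. The second problem has Lipschitz constant $1$ in every Schatten norm. □

For $p=\infty$, which is the usual assumption, the lower bound is $\Omega(m\epsilon^{-2})$. Some condition such as (3) is thus necessary for any saving.

### 5.2 Case II: Deterministic methods

We now hide each new direction from exactly those constraints that the algorithm selects. To keep the nuclear norm small, only one such correction may be active at a time. We arrange this with a cutoff similar to the smoothed progress indicator of Arjevani et al. [1].

**Theorem 4** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For $m\ge2$, $0<\epsilon\le\epsilon_0$ and $M\ge1$, there is a dimension $n=O(m+M\epsilon^{-2})$ in which every deterministic algorithm with at most $M$ evaluations, fewer than $c_0m\epsilon^{-2}$ of them constraint gradients, fails to return an $\epsilon$-KKT point on some problem in $\mathcal P(m,1,1)$.*

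*Proof* Fix a smooth function $\Gamma$ equal to $1$ on $(-\infty,\frac1{64}]$ and to $0$ on $[\frac1{32},\infty)$. With $F$ as in (13) and vectors $w_t\perp b$ of norm at most $1$, define

$$W=\sum_{t=1}^Tw_t\psi_t,\qquad\psi_t(z)=\Psi(y_{t-1})\,y_t\,\Gamma\Big(\sum_{l\ge t}y_l^2\Big).$$

The support of $\psi_t$ lies in the closed set where $y_{t-1}\ge1/4$ and $\sum_{l\ge t}y_l^2\le1/32$. These sets are pairwise disjoint, because $(1/4)^2>1/32$.

As a function of $(y_1,\dots,y_T)$, each $\psi_t$ has gradient and Hessian bounded by absolute constants, since $\sum_{l\ge t}y_l^2\le1/32$ on its support. The map from $z$ to $y$ acts block by block with bounded derivatives, so the same is true of $\psi_t$ as a function of $z$.

Near any point we therefore have $H=Fb+w_t\psi_t$ for a single $t$. Thus $\|\nabla W\|\le C$. The derivative of $\nabla H$ in a unit direction $d$ is

$$(\nabla^2F\,d)\,b^T+(\nabla^2\psi_t\,d)\,w_t^T,$$

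whose nuclear norm is at most $C$. Integration shows that $\nabla H$ is $C$-Lipschitz in the nuclear norm. Use (14) with $\mu=1$, taking $\epsilon_0$ so small that $T\ge1$. The scaled problem belongs to $\mathcal P(m,1,1)$.

Let $N=M+2$ and $\kappa=\lfloor m/2\rfloor$, and suppose that the algorithm uses fewer than $\kappa T$ gradients. We choose $v_t$ and $w_t$ during the run. Queries of stage $s$ are answered using

$$H^{[s]}=\Big(\frac{\|z\|^2}{10}-\sum_{t<s}\Psi(y_{t-1})(2+y_t)-2\Psi(y_{s-1})\Big)b+\sum_{t<s}w_t\,\Psi(y_{t-1})\,y_t\,\Gamma\Big(\sum_{t\le l<s}y_l^2\Big).$$

This function involves only the $v_t$ and $w_t$ with $t<s$.

When stage $s$ ends, choose a unit vector $v_s$ orthogonal to the $s$th block of every point queried so far. Choose a set $J_s$ of $\kappa$ indices containing all those whose gradients were requested in that stage, and put

$$(w_s)_j=\begin{cases}m^{-1/2},&j\in J_s,\\[2pt]-\dfrac{\kappa}{m-\kappa}\,m^{-1/2},&j\notin J_s.\end{cases}$$

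Then $w_s\perp b$ and $\|w_s\|^2=\kappa/(m-\kappa)\le1$. When the algorithm stops, choose the remaining vectors in the same way, counting the output as a query.

We check that all answers agree with the final $H$. At a query point of stage $s$ we have $y_t=0$ for every $t\ge s$. Near that point,

$$H-H^{[s]}=(w_s-b)\,\Psi(y_{s-1})\,y_s+O\Big(\sum_{l\ge s}y_l^2\Big).$$

The remainder and its derivative vanish at the point. The first term also vanishes there, and its components with $j\in J_s$ vanish identically. Hence all $m$ values and all requested gradients are correct.

The output has $y_T=0$, so it is not an $\epsilon$-KKT point. Since $\kappa T$ is at least a constant multiple of $m\epsilon^{-2}$, the theorem follows. □

Theorem 4 applies to every $r\ge1$, because $\mathcal P(m,1,1)\subset\mathcal P(m,r,1)$. It matches the deterministic bound in Theorem 2.

## 6 Conclusion

Under Assumptions 1–3, selecting gradients from the constraint values can lower their number from order $m\epsilon^{-2}$ to order $m+r\epsilon^{-2}$, up to logarithms, and no further in high dimension. The selection must be random. No deterministic rule, including sorting the violations, gains more than a constant factor in the worst case.

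These results concern evaluations only. Algorithm 2 stores a Jacobian with low-rank corrections, solves a subproblem with $m$ constraints, and assumes exact values in its finite differences. We have not tested it numerically. The lower bounds do not cover oracles that return an arbitrary combination $A(x)w$ at unit cost. Whether the logarithmic factors in Theorem 2 can be removed remains open.
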